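# A Cubic Law for Strongly χ²-Private Data Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds $n$ i.i.d. records $X^n$ and wants to disclose information about a target $Y^n$. Every disclosed message must satisfy the strong $\chi^2$-privacy criterion with respect to private data $Z^n$. For one record and small leakage, the optimal design is known to be governed by a singular value $\sigma\ge1$. We show that the same number governs the problem for large $n$, where local approximations no longer apply. If $\sigma=1$, the utility is bounded uniformly in $n$. If $\sigma>1$, a positive rate can be disclosed with vanishing total leakage. When $P_{XY}$ has full support, the largest such rate lies between two explicit multiples of $(1-1/\sigma)^3$. The lower bound is obtained by masking a binary mechanism with a random cut of a sparse graph. The upper bound follows from a new sharp inequality for the entropy of reversible Markov chains. We also find the exact rate under a channel ordering condition, and the rate of every binary symmetric source up to a universal constant factor.

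## I. Introduction

Data are usually disclosed for many records at once, while a privacy guarantee should cover the whole release. It is therefore important to know how much useful information per record can be revealed under a fixed total leakage budget.

Most information-theoretic designs treat a single record. In [2] and [3], utility is maximized under perfect privacy, and in [4] leakage is measured by $\chi^2$-information. In [1], Zamani, Oechtering and Skoglund introduced the strong $\chi^2$-privacy criterion, which constrains each disclosed letter separately, and reduced the small-leakage problem to a singular value decomposition. A related local analysis appears in [5]. The approach has since been extended to non-invertible leakage matrices [6], multi-level constraints [7] and $\alpha$-lift constraints [8].

For long blocks, the wiretap channel [9], [10] is the model for leakage measured by mutual information. There, positive rates are characterized by the less noisy order, which amounts to a $\chi^2$ comparison at *every* input distribution [11]. Output approximation under Rényi divergence is studied in [12]–[14], with applications to wiretap coding. The associated random-coding rates are zero near the threshold found below (Example 1).

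Our starting point is the utility-provider problem of [1], with Markov chain $(Z,Y)-X-U$. It contains the main problem of [1] as the case $Y=X$. Its local solution has two cases, according to whether the largest singular value $\sigma$ of a matrix $W_1W_2$ equals or exceeds one. For a single record, both cases give utility of order $\epsilon^2$. We show that for many records they are two different phases, and we determine the order of the transition. Our contributions are as follows.

**(i)** The disclosure capacity $C$ exists and does not depend on the leakage budget (Section II). It is positive if and only if $\sigma>1$ (Section III).

**(ii)** If $P_{XY}$ has full support and $P_{Y|X}$ has full column rank, then for every private variable $Z$,
$$c_1(1-1/\sigma)^3\le C\le c_2(1-1/\sigma)^3,$$
with explicit positive constants that depend only on $P_{XY}$ (Theorem 2).

**(iii)** The converse rests on an inequality valid for every finite reversible Markov chain (Theorem 1). It bounds the relative entropy at an intermediate time by the initial relative entropy and the Rényi divergence at a later time. Its coefficient is optimal (Section IV).

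**(iv)** We find $C$ exactly when the target channel is more capable than a tilted version of the private channel. For all binary symmetric sources we find it up to a universal factor (Section V).

Several tools are borrowed. The analysis of our mechanism uses the censored block model [15], a standard second moment computation (see [16]), and Guerra's interpolation [17] as used in [18], [19]. Lemma 1 is a finite-state entropy estimate in the spirit of dynamical large deviations [20], [21]. To our knowledge, Theorem 1 and the cubic law are new.

## II. System Model and Problem Formulation

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. with law $P_{XYZ}$ on finite alphabets, where $P_X,P_Y,P_Z$ have no zero entries. The agent observes $X^n$ and releases a finite-valued $U$, so $(Z^n,Y^n)-X^n-U$ is a Markov chain. We call such a $U$ a mechanism. Logarithms are natural.

We write $D_2(P\|Q)=\log(1+\chi^2(P\|Q))$ and $\chi^2(U;Z^n)=\sum_uP_U(u)\chi^2(P_{Z^n|U=u}\|P_Z^n)$. For $R\ll P\ll Q$, Jensen's inequality gives
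$$D(R\|Q)-2D(R\|P)=\sum R\log\frac{P^2}{QR}\le D_2(P\|Q).\tag{1}$$
In particular, $D\le D_2$.

**Definition 1.** For $\epsilon>0$, let $g_n(\epsilon)$ be the supremum of $I(U;Y^n)$ over mechanisms satisfying the strong $\chi^2$-privacy criterion of [1],
$$\chi^2(P_{Z^n|U=u}\|P_Z^n)\le\epsilon^2,\qquad\forall u.\tag{2}$$

Define operators from $L^2(P_X)$ to $L^2(P_Y)$ and $L^2(P_Z)$ by
$$Af(y)=\mathbb E[f(X)|Y=y],\qquad Bf(z)=\mathbb E[f(X)|Z=z].$$
If $f_u=P_{X^n|U=u}/P_X^n$, then $A^{\otimes n}f_u$ and $B^{\otimes n}f_u$ are the corresponding densities of $P_{Y^n|U=u}$ and $P_{Z^n|U=u}$. Thus (2) reads $\|B^{\otimes n}f_u\|^2\le1+\epsilon^2$. Let
$$\sigma=\sup_{f:\,Af\neq0}\frac{\|Af\|}{\|Bf\|}\in[1,\infty].$$
If $P_{Z|X}$ is invertible, the matrices of $A$ and $B^{-1}$ in the standard orthonormal bases are
$$W_1=[\sqrt{P_Y}^{-1}]P_{Y|X}[\sqrt{P_X}],\qquad W_2=[\sqrt{P_X}^{-1}]P_{Z|X}^{-1}[\sqrt{P_Z}],$$
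where brackets denote diagonal matrices. In that case $\sigma=\sigma_{\max}(W_1W_2)$, as in [1]. We do not assume invertibility.

**Remark 1.** Let $\sigma<\infty$, and suppose that each record is processed independently into $U_i$. Then
$$I(U_i;Y_i)\le\log(1+\sigma^2\chi^2(U_i;Z_i))\le\sigma^2\log(1+\chi^2(U_i;Z_i)).$$
Since $1+\chi^2$ is multiplicative, the total utility is at most $\sigma^2\log(1+\epsilon^2)$. A positive rate therefore requires joint processing.

**Proposition 1.** Let $p=\min_yP_Y(y)$ and
$$\Gamma_n=\sup_V\big\{I(V;Y^n)-\log(1+\chi^2(V;Z^n))\big\},$$
where $V$ ranges over all mechanisms. Then
$$\Gamma_n-\log(1+n/\epsilon^2)-2\log(1/p)\le g_n(\epsilon)\le\Gamma_n+\log(1+\epsilon^2).$$
The limit $C=\lim\Gamma_n/n$ exists, and $g_n(\epsilon_n)/n\to C$ whenever $\log\epsilon_n=o(n)$.

*Proof.* See Appendix A. ∎

We call $C$ the *disclosure capacity*. It is the same for a large fixed budget and for a polynomially vanishing one.

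## III. Privacy Mechanism Design

### A. Masking with a sparse graph

Fix a function $f$ with $\mathbb Ef(X)=0$ and $\max|f|\le1$. Put $\alpha=\|Af\|^2$, and let $\beta$ satisfy $\|Bf\|^2\le\beta$ and $0<\beta<\alpha$. With $N=\lceil2\beta n\rceil+1$, the agent proceeds as follows.

1. For each record, draw $\zeta_i\in\{\pm1\}$ with $\Pr(\zeta_i=\pm1|X_i)=(1\pm f(X_i))/2$.
2. Draw a secret uniform $S\in\{\pm1\}^N$ and independent uniform pairs $(J_i,K_i)\in\{1,\dots,N\}^2$.
3. Output $V=(J_i,K_i,\xi_i)_{i\le n}$, where $\xi_i=\zeta_iS_{J_i}S_{K_i}$.

Step 1 is the binary mechanism of [1], with a perturbation that need not be small. The construction in Appendix A turns $V$ into a mechanism satisfying (2).

**Proposition 2.** For $f,\alpha,\beta$ as above,
$$C\ge\frac{\alpha^2-\beta^2}{2\alpha}-\beta\log\frac\alpha\beta\ge\frac\alpha6\Big(1-\frac\beta\alpha\Big)^3 .$$

*Proof.* The output $V$ is uniform and independent of $S$. Given $(V,S)$, the density of $X^n$ is $\prod_i(1+\xi_iS_{J_i}S_{K_i}f(x_i))$. Let $S'$ be an independent copy of $S$, let $\rho=\langle S,S'\rangle/N$, and let $G$ be standard normal. Then
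$$\begin{aligned}1+\chi^2(V;Z^n)&=\mathbb E(1+\|Bf\|^2\rho^2)^n\le\mathbb Ee^{n\beta\rho^2}=\mathbb E\cosh^N\!\big(G\sqrt{2n\beta}/N\big)\\&\le\mathbb Ee^{n\beta G^2/N}=(1-2n\beta/N)^{-1/2}\le\sqrt N.\end{aligned}$$
In Appendix B we prove that, for every $\lambda\ge0$,
$$I(V;Y^n)\ge\frac N2\big(\lambda-\log(1+\lambda)\big)-\frac{N^2\lambda^2}{8\alpha n}-\sqrt n\log2.\tag{3}$$
Choose $\lambda=\alpha/\beta-1$, use $N/n\to2\beta$, and apply Proposition 1. This gives the first bound. That bound equals $\alpha\sum_{k\ge3}(1-\beta/\alpha)^k/(k(k-1))$, which gives the second. ∎

### B. An entropy inequality for reversible chains

Let $L$ generate a continuous-time Markov chain on a finite set, reversible with respect to a positive distribution $\nu$. For an initial law $\mu_0$, put $\mu_t=\mu_0e^{tL}$ and $F(t)=D(\mu_t\|\nu)$. The next lemma compares the chain with a copy running on a different clock.

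**Lemma 1.** Let $\mu_0$ be positive. Let $T:[0,s]\to[0,\infty)$ be continuously differentiable with $T(0)=0$, and put $v=T'$. Then
$$F(T(s))+\frac12\int_0^s(1-v(r))^2F'(T(r))\,dr\le D_2(\mu_s\|\nu).$$

*Proof.* Let $K(r)=D(\mu_{T(r)}\|\mu_r)$, so $K(0)=0$. By (1), $F(T(s))-2K(s)\le D_2(\mu_s\|\nu)$. It suffices to prove
$$K'(r)\le-\tfrac14(1-v(r))^2F'(T(r)).\tag{4}$$
Write $h=\mu_r/\nu$, $g=\mu_{T(r)}/\nu$ and $c_{xy}=\nu(x)L(x,y)=c_{yx}$. We have $\partial_rh=Lh$ and $\partial_rg=vLg$. Summation by parts gives, with sums over unordered pairs,
$$K'=\sum c_{xy}\Big[\Big(\frac{g_x}{h_x}-\frac{g_y}{h_y}\Big)(h_x-h_y)-v(g_x-g_y)\log\frac{g_xh_y}{g_yh_x}\Big],$$
$$-F'(T(r))=\sum c_{xy}(g_x-g_y)\log\frac{g_x}{g_y}.$$
For a given pair, write $g_x=me^{q}$, $g_y=me^{-q}$ and $h_x/h_y=e^{q-w}$. The bracket equals
$$2m\big[\cosh q-\cosh w-v(q+w)\sinh q\big].$$
The function $z\mapsto\cosh\sqrt z$ is convex, so $\cosh w\ge\cosh q+\frac{\sinh q}{2q}(w^2-q^2)$, where $\sinh q/q=1$ at $q=0$. Hence the bracket is at most
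$$m\frac{\sinh q}{q}\big[(1-v)^2q^2-(w+vq)^2\big]\le(1-v)^2mq\sinh q.$$
Since $(g_x-g_y)\log(g_x/g_y)=4mq\sinh q$, this proves (4). ∎

Define
$$\kappa(\delta)=\delta-\frac{\sin\pi\delta}{\pi},\qquad0\le\delta\le1.$$
Then $0\le\kappa(\delta)\le\min\{1,\pi^2\delta^3/6\}$.

**Theorem 1.** For every finite reversible chain, every $\mu_0$, every $s>0$ and $0\le t\le s$,
$$D(\mu_t\|\nu)\le\kappa(\delta)\,D(\mu_0\|\nu)+(1-\kappa(\delta))\,D_2(\mu_s\|\nu),\qquad\delta=1-\frac ts.\tag{5}$$

*Proof.* By continuity we may assume that $\mu_0$ is positive, and by rescaling time that $s=\pi/2$. Put $d=D_2(\mu_s\|\nu)$ and
$$k(t)=\kappa(1-2t/\pi)=\frac4\pi\int_t^{\pi/2}\cos^2x\,dx.$$
For $\tau\in(0,\pi/2)$, define a clock by
$$\sin T(r)=\sin\tau\,\sin r,\qquad0\le r\le\pi/2.\tag{6}$$
It increases from $0$ to $\tau$. Its speed satisfies $v\cos T=\sin\tau\cos r$ and $v^2=1-\cos^2\tau/\cos^2T$, so $v$ decreases from $\sin\tau$ to $0$. Consider the linear functional
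$$\Lambda_\tau H=H(\tau)+\frac12\int_0^{\pi/2}(1-v)^2H'(T(r))\,dr.$$
Lemma 1 gives $\Lambda_\tau F\le d$, and clearly $\Lambda_\tau1=1$. Since $(1+v^2)\cos^2T=1+\sin^2\tau\cos2r$, we have
$$\frac12\int_0^{\pi/2}(1-v)^2\cos^2T\,dr=\frac\pi4-\int_0^\tau\cos^2x\,dx=\frac\pi4k(\tau).$$
Therefore $\Lambda_\tau k=0$.

Let $H=F-d-(F(0)-d)k$. Then $H(0)=0$, $H(\pi/2)=F(s)-d\le0$, and $\Lambda_\tau H\le0$ for every $\tau$. We must show that $H\le0$.

Suppose that $H$ has a positive maximum, necessarily at some $\tau\in(0,\pi/2)$. For the clock (6) with this $\tau$, put $\omega=(1-v)^2/v$ and $E(r)=H(\tau)-H(T(r))\ge0$. The function $\omega$ is increasing. For $r_1<\pi/2$, integration by parts gives
$$\int_0^{r_1}(1-v)^2H'(T)\,dr=-\omega(r_1)E(r_1)+\omega(0)E(0)+\int_0^{r_1}E\,d\omega.$$
The last two terms are nonnegative. The first tends to zero as $r_1\to\pi/2$, because $E(r_1)\le\|H'\|_\infty v(r_1)(\pi/2-r_1)$. Thus $\Lambda_\tau H\ge H(\tau)>0$, a contradiction. ∎

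### C. The cubic law

The private variable $Z$ need not be related to $Y$ by any Markov semigroup. However, the criterion is a Hilbert norm, so we can replace $Z$ by a noisy copy of $Y$.

**Proposition 3.** Let $\sigma<\infty$.

(a) We have $g_n(\epsilon)\le2n\log\sigma+\log(1+\epsilon^2)$.

(b) Let $\sigma>1$, and let $\gamma\in[0,1)$ satisfy $P_{XY}\ge\gamma P_XP_Y$ entrywise. Let $C_0$ be the disclosure capacity for the target $Y_0$ defined by $P_{Y_0|X}=(P_{Y|X}-\gamma P_Y)/(1-\gamma)$. Then
$$C\le\kappa\Big(\frac{\log\sigma}{\log(\sigma/(1-\gamma))}\Big)C_0\le\frac{\pi^2}6\Big(\frac{\sigma-1}{\sigma-1+\gamma}\Big)^3C_0.$$

*Proof.* If two operators satisfy $\|Mf\|\le\|M'f\|$ for all $f$, then $M=QM'$ for a contraction $Q$. The same inequality therefore holds for their tensor powers. In particular, $\|A^{\otimes n}f_u\|\le\sigma^n\|B^{\otimes n}f_u\|$. Together with $D\le D_2$, this proves (a).

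For (b), define $R_\theta g=\theta g+(1-\theta)\mathbb Eg$ on $L^2(P_Y)$. With $\bar f=f-\mathbb Ef$,
$$\|R_{1/\sigma}Af\|^2=(\mathbb Ef)^2+\sigma^{-2}\|A\bar f\|^2\le(\mathbb Ef)^2+\|B\bar f\|^2=\|Bf\|^2.$$
Hence every $U$ satisfying (2) obeys
$$\|R_{1/\sigma}^{\otimes n}A^{\otimes n}f_u\|^2\le1+\epsilon^2.\tag{7}$$

Consider the chain on $\mathcal Y^n$ that resamples each coordinate from $P_Y$ at rate one. It is reversible with respect to $\nu=P_Y^n$, and its semigroup is $R_{e^{-t}}^{\otimes n}$. Start it from $\mu_0=P_{Y_0^n|U=u}$. At time $t=-\log(1-\gamma)$, its law is $P_{Y^n|U=u}$. At time $s=t+\log\sigma$, (7) gives $D_2(\mu_s\|\nu)\le\log(1+\epsilon^2)$.

Since $Y_0$ has marginal $P_Y$, averaging (5) over $u$ yields
$$I(U;Y^n)\le\kappa(1-t/s)\,I(U;Y_0^n)+\log(1+\epsilon^2).$$
This proves the first bound. The second follows from $\log\sigma\le\sigma-1$ and $t\ge\gamma$. ∎

When $\sigma>1$, the supremum defining $\sigma$ is attained by a function of mean zero. Indeed, the dimension is finite, and subtracting the mean cannot decrease a ratio that exceeds one. If $\sigma=\infty$, this means $Bf=0\ne Af$. Choose such a maximizer $f^*$ with $\max|f^*|=1$.

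**Theorem 2.** For every finite source, the following hold.

(a) If $\sigma=1$, then $g_n(\epsilon)\le\log(1+\epsilon^2)$ for all $n$ and $\epsilon$.

(b) If $\sigma>1$, then
$$C\ge\frac{\|Af^*\|^2}6\,(1-\sigma^{-2})^3>0.$$

(c) If $\gamma=\min_{x,y}\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)}>0$, then
$$C\le\frac{\pi^2H(X)}{6\gamma^3}\,(1-\sigma^{-1})^3.$$

*Proof.* Part (a) is Proposition 3(a). Part (b) is Proposition 2 with $\beta=\alpha/\sigma^2$, or with $\beta\downarrow0$ if $\sigma=\infty$.

Part (c) is immediate for $\sigma\in\{1,\infty\}$. Otherwise $X$ and $Y$ are dependent, so $\gamma<1$. Apply Proposition 3(b), using $C_0\le H(X)$ and $\sigma-1+\gamma\ge\gamma\sigma$. ∎

**Corollary 1.** Suppose that $P_{XY}$ has full support and $P_{Y|X}$ has full column rank. Then $C=\Theta((1-1/\sigma)^3)$ uniformly over all $Z$, with constants depending only on $P_{XY}$.

*Proof.* We have $\|Af^*\|^2\ge\min_xP_X(x)\cdot\min_{\|f\|=1}\|Af\|^2>0$ and $1-\sigma^{-2}\ge1-\sigma^{-1}$. ∎

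## IV. Geometric Interpretation and Discussions

The mechanism places the records on the edges of a graph with average degree close to $1/\beta$. An edge transmits squared correlation $\beta$ through $Z$ and $\alpha$ through $Y$. The graph is therefore critical for the private data and supercritical, by the factor $\sigma^2$, for the target. The exponent three is familiar from random graphs, where it describes the number of independent cycles just after the giant component appears.

The converse shows that no other construction has a better exponent. In the coordinate $\sin T$, the clocks (6) are harmonic oscillations that reach their turning points simultaneously, whatever their amplitude. This is the tautochrone property, and $\kappa$ is the horizontal coordinate of a cycloid. The same oscillator gives the extremal chains.

**Proposition 4.** There are finite reversible chains and initial laws, indexed by $M\to\infty$, such that for $s=\pi/2$ and every fixed $t\in[0,s)$,
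$$D_2(\mu_s\|\nu)=o(M),\qquad D(\mu_t\|\nu)=\frac\pi4\kappa(1-t/s)M+o(M).$$
Consequently, the coefficient of $D(\mu_0\|\nu)$ in (5) cannot be reduced for any $\delta\in(0,1)$, whatever constant multiplies $D_2(\mu_s\|\nu)$.

*Proof.* See Appendix C. ∎

In what follows, let
$$\phi(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},$$
so that $x^2/2\le\phi(x)\le x^2\log2$ on $[-1,1]$.

**Example 1.** Let $X$ be uniform on $\{\pm1\}$. Let $Y$ and $Z$ be outputs of binary symmetric channels with $\mathbb E[XY]=a$ and $\mathbb E[XZ]=b$, where $0<b<a\le1$. Then $\sigma=a/b$.

If one only requires $I(U;Z^n)=o(n)$, coset coding [9] achieves the rate $\phi(a)-\phi(b)$, which is linear in $a-b$. Under (2), Theorem 2 shows that for fixed $b$ the capacity is of order $(a-b)^3$ as $a\downarrow b$.

For a single-letter auxiliary variable $V$, the random-coding expression associated with Rényi resolvability [12] is
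$$I(V;Y)-\mathbb E_VD_2(P_{Z|V}\|P_Z)=\mathbb E\big[\phi(am)-\log(1+b^2m^2)\big],$$
where $m=\mathbb E[X|V]$. The bracket is convex in $m^2$ and vanishes at zero. It is therefore nonpositive whenever $\phi(a)\le\log(1+b^2)$, which holds on an interval of values $a>b$. The graph mechanism has positive rate throughout that interval.

## V. Extensions

### A. Exact capacity for a strong target channel

Let $d(x)=D_2(P_{Z|X=x}\|P_Z)$, and define the tilted channel
$$P_{\tilde Z|X}(z|x)=e^{-d(x)}\,\frac{P_{Z|X}(z|x)^2}{P_Z(z)}.$$
Recall that $P_{Y|X}$ is *more capable* than $P_{\tilde Z|X}$ if $I(X;Y)\ge I(X;\tilde Z)$ for every input distribution [22]. The penalty $\mathbb Ed(X)$ below is the Rényi resolvability expression of [12].

**Theorem 3.** Every finite source satisfies $C\ge I(X;Y)-\mathbb Ed(X)$. Equality holds if $P_{Y|X}$ is more capable than $P_{\tilde Z|X}$.

*Proof.* Fix $\eta>0$. Let $V=X^n$ if $\sum_id(X_i)\le n(\mathbb Ed(X)+\eta)$, and let $V=*$ otherwise. Since $B^{\otimes n}$ is a contraction, the symbol $*$ contributes at most one to $1+\chi^2(V;Z^n)$. Hence
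$$1+\chi^2(V;Z^n)\le e^{n(\mathbb Ed(X)+\eta)}+1.$$
Also, $I(V;Y^n)\ge nI(X;Y)-H(X^n|V)=nI(X;Y)-o(n)$. Proposition 1 gives the lower bound.

For the converse, let $U$ satisfy (2), and generate $\tilde Z^n$ from $X^n$ independently of the other variables. Apply (1) with $R=P_{\tilde Z^n|U=u}$, $P=P_{Z^n|U=u}$ and $Q=P_Z^n$. Averaging over $u$ and using data processing gives
$$\begin{aligned}\log(1+\epsilon^2)&\ge nD(P_{\tilde Z|X}\|P_Z|P_X)-I(X^n;\tilde Z^n|U)-2nD(P_{\tilde Z|X}\|P_{Z|X}|P_X)\\&=n\,\mathbb Ed(X)-I(X^n;\tilde Z^n|U).\end{aligned}$$
With $T_i=(U,Y^{i-1},\tilde Z_{i+1}^n)$, the usual telescoping identity [10] gives
$$I(X^n;Y^n|U)-I(X^n;\tilde Z^n|U)=\sum_i\big[I(X_i;Y_i|T_i)-I(X_i;\tilde Z_i|T_i)\big]\ge0.$$
Finally, $I(X^n;Y^n|U)=nI(X;Y)-I(U;Y^n)$. Combining these relations proves the claim. ∎

### B. All binary symmetric sources

**Corollary 2.** In Example 1, for all $0<b<a\le1$,
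$$\frac1{768}\cdot\frac{(a-b)^3}{a(1-b)^2}\le C\le37\cdot\frac{(a-b)^3}{a(1-b)^2}.$$
If $a\ge2b/(1+b^2)$, then $C=\phi(a)-\log(1+b^2)$.

*Proof.* The tilted channel is binary symmetric with correlation $2b/(1+b^2)$, and $d\equiv\log(1+b^2)$. Theorem 3 gives the last claim.

For the lower bound, group the records into blocks of length $m=\lceil1/(2(1-b))\rceil$. The grouped source has capacity $mC$. Proposition 2 with $f=x_1\cdots x_m$ gives
$$mC\ge\tfrac16a^{2m}\big(1-(b/a)^{2m}\big)^3.$$
Bernoulli's inequality gives $b^{m-1}\ge1/2$. Therefore $a^{2m}\ge a^2/4$ and
$$1-(b/a)^{2m}\ge(1-b/a)\sum_{i=0}^{m-1}(b/a)^i\ge\frac m2(1-b/a).$$
Thus $C\ge m^2(a-b)^3/(192a)$, and the lower bound follows.

For the upper bound, use Proposition 3(b). If $a\ge1/2$, take $\gamma=1-a$. Then $Y_0=X$, and
$$C_0=\log\frac2{1+b^2}\le1-b,\qquad\frac{\sigma-1}{\sigma-1+\gamma}=\frac{a-b}{a(1-b)}.$$
If $a<1/2$, take $\gamma=1/2$. Then $C_0\le\phi(2a)\le4a^2\log2$, and the same ratio is at most $2(a-b)/a$. In both cases the resulting constant is less than $37$. ∎

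**Remark 2.** The support assumption in Theorem 2(c) cannot be dropped. For $a=1$, the capacity $\log(2/(1+b^2))$ is linear in $\sigma-1$ as $b\to1$.

## VI. Conclusion

The singular value that solves the local design problem also decides whether a large data set admits strongly $\chi^2$-private disclosure at a positive rate. When $P_{XY}$ has full support, the capacity vanishes as the cube of the distance to this threshold, and a binary mechanism masked by a sparse graph attains that order. We have not determined the exact capacity near the threshold. In particular, the leading constant of the cubic law remains open, even for binary symmetric sources.

## Appendix A: Proof of Proposition 1

The upper bound is immediate from the definitions. Under independent products of mechanisms, mutual information adds and $1+\chi^2$ multiplies. Hence $\Gamma_n$ is superadditive. Since $0\le\Gamma_n\le nH(Y)$, the limit exists.

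For the lower bound, fix $V$ and put $k=\lfloor n\chi^2(V;Z^n)/\epsilon^2\rfloor+1$. As in soft covering, form a list $\mathbf V=(V_1,\dots,V_k)$. It contains the true output at a uniformly random position, and independent samples from $P_V$ elsewhere. The list has law $P_V^k$, and its posterior on $X^n$ is the average of the $k$ individual posteriors. Revealing the position adds at most $\log k$ nats, so
$$I(\mathbf V;Y^n)\ge I(V;Y^n)-\log k.$$
The vector $h=P_{Z^n|\mathbf V}/P_Z^n-1$ is an average of $k$ independent centered vectors in $L^2(P_Z^n)$. Hence
$$\mathbb Eh=0,\qquad\mathbb E\|h\|^2=\chi^2(V;Z^n)/k\le\epsilon^2/n.$$

Call a list *bad* if $\|h\|>\epsilon$, and *good* otherwise. Replace every bad list by a symbol $*$. Replace each good list by $*$ with probability $1/n$, and call the result $U$. Markov's inequality gives $1/n\le P_U(*)\le2/n$.

Surviving lists keep their posteriors, so they satisfy (2). For the remaining symbol, $\mathbb Eh=0$ gives
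$$P_U(*)\,\big\|\mathbb E[h|U=*]\big\|=(1-1/n)\big\|\mathbb E[h\mathbf 1_{\rm bad}]\big\|\le\frac{\mathbb E\|h\|^2}\epsilon\le\frac\epsilon n.$$
Thus $*$ also satisfies (2).

Every posterior on $\mathcal Y^n$ has divergence at most $n\log(1/p)$ from $P_Y^n$. The replacement therefore loses at most $2\log(1/p)$ nats. Finally, $k\le(1+n/\epsilon^2)(1+\chi^2(V;Z^n))$. Taking the supremum over $V$ completes the proof. ∎

## Appendix B: Proof of (3)

Keep $N$ fixed and run the mechanism on $m$ records. Let $O$ consist of its output, $Y^m$, and the side information $\sqrt\lambda S+G$, where $G\sim\mathcal N(0,I_N)$ is independent of everything else. Let $\Phi_m(\lambda)$ be the divergence of the law of $O$ from the product of the uniform output law, $P_Y^m$ and $\mathcal N(0,I_N)$. Then $\Phi_n(0)=I(V;Y^n)$. Put
$$q_m(\lambda)=\frac1N\,\mathbb E\big\|\mathbb E[S|O]\big\|^2.$$

The chain rule gives
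$$\Phi_m(\lambda)=\Phi_m(0)+\frac{N\lambda}2-I(S;\sqrt\lambda S+G\,|\,V,Y^m).$$
The I-MMSE identity [23] states that the derivative in $\lambda$ of the last mutual information is half the minimum mean-square error. That error is $N(1-q_m)$, so
$$\Phi_m'(\lambda)=\frac N2q_m(\lambda).\tag{8}$$
The Gaussian capacity bound gives
$$\Phi_0(\lambda)\ge\frac N2\big(\lambda-\log(1+\lambda)\big).\tag{9}$$

Now add one record. Given $O$ and the new pair $(j,k)$, its observation $(\xi,y)$ has density $1+\xi\,Af(y)\,M_{jk}$ with respect to the reference law, where $M_{jk}=\mathbb E[S_jS_k|O]$. Hence
$$\Phi_{m+1}-\Phi_m=\frac1{N^2}\sum_{j,k,y}P_Y(y)\,\mathbb E\,\phi\big(Af(y)M_{jk}\big).$$
Let $\rho$ be the normalized inner product of two conditionally independent samples of $S$ given $O$. Then
$$\frac1{N^2}\sum_{j,k}\mathbb EM_{jk}^2=\mathbb E\rho^2\ge(\mathbb E\rho)^2=q_m^2.$$
It follows that
$$\frac\alpha2q_m^2\le\Phi_{m+1}-\Phi_m\le\log2.\tag{10}$$

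Let $\Phi(t,\lambda)$ and $q(t,\lambda)$ be the averages of $\Phi_m(\lambda)$ and $q_m(\lambda)$ over a Poisson variable $m$ with mean $t$. The bounded derivatives and increments in (8) and (10) justify termwise differentiation. With Jensen's inequality, we obtain
$$\partial_t\Phi\ge\frac\alpha2q^2,\qquad\partial_\lambda\Phi=\frac N2q.$$
Along the segment from $(0,\lambda)$ to $(n,0)$, therefore,
$$\frac d{dt}\Phi\big(t,\lambda(1-t/n)\big)\ge\frac\alpha2q^2-\frac{N\lambda}{2n}q\ge-\frac{N^2\lambda^2}{8\alpha n^2}.$$
Integrate over $[0,n]$ and use (9). By (10), $|\Phi(n,0)-\Phi_n(0)|\le\sqrt n\log2$. This proves (3). ∎

## Appendix C: Proof of Proposition 4

Let $M\to\infty$ through perfect squares, and put $h=M^{-3/2}$. On $\{0,h,2h,\dots,1\}$, take
$$\nu(x)\propto e^{M\Theta(x)},\qquad\Theta(x)=\int_0^x\sqrt{1-y^2}\,dy.$$
Then $\log\nu(x)=M(\Theta(x)-\pi/4)+O(\log M)$. Let the chain start at $0$ and jump between neighbors $x\sim x'$ at rate $M^2\sqrt{\nu(x')/\nu(x)}$. It is reversible, and $\psi_t=\mu_t/\sqrt\nu$ satisfies
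$$\partial_t\psi(x)=M^2\sum_{x'\sim x}\big(\psi(x')-\psi(x)\big)-\mathcal V(x)\psi(x),$$
where
$$\mathcal V(x)=M^2\sum_{x'\sim x}\big(e^{M(\Theta(x')-\Theta(x))/2}-1\big).$$

Since $\Theta'$ is Hölder continuous of order $1/2$, we have $\Theta(x\pm h)-\Theta(x)=\pm h\Theta'(x)+O(h^{3/2})$ uniformly. Expanding the exponential gives
$$\mathcal V(x)\ge\frac M4(1-x^2)-O(M^{3/4}).$$
This includes the endpoints, since $\mathcal V(0)\sim1/(2h)$ and $\mathcal V(1)=O(M^{3/4})$.

We use Davies' exponential weight method [24]. Put
$$\eta=1/\log M,\qquad w_t(x)=\tfrac14x^2\cot(t+\eta),\qquad\varphi_t=e^{Mw_t}\psi_t.$$
Using $2\varphi(x)\varphi(x')\le\varphi(x)^2+\varphi(x')^2$ on each edge, we obtain
$$\frac12\frac d{dt}\sum_x\varphi^2\le\sum_x\varphi^2\Big[M\partial_tw-\mathcal V+M^2\sum_{x'\sim x}\Big(\cosh\big(Mw(x')-Mw(x)\big)-1\Big)\Big].$$
Uniformly for $t\in[0,\pi/2]$, the last term in the bracket is at most $M(\partial_xw)^2+o(M)$. Since $\partial_tw+(\partial_xw)^2=-x^2/4$, the whole bracket is at most $-M/4+o(M)$. Also $\sum_x\varphi_0^2=1/\nu(0)$. Therefore
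$$\sum_x\frac{\mu_t(x)^2}{\nu(x)}\,e^{\frac M2x^2\cot(t+\eta)}\le e^{M(\pi/4-t/2)+o(M)}.\tag{11}$$

At $t=\pi/2$, this gives $D_2(\mu_s\|\nu)=o(M)$. For fixed $t\in(0,\pi/2)$, it gives
$$\mu_t(x)^2\le\exp\Big\{M\Big[\Theta(x)-\frac t2-\frac{x^2}2\cot t\Big]+o(M)\Big\}.$$
The expression in square brackets is strictly concave in $x$, with maximum zero at $x=\sin t$. Thus $\mu_t$ concentrates at $\sin t$. Its Shannon entropy is $O(\log M)$, so
$$\frac1MD(\mu_t\|\nu)\to\frac\pi4-\Theta(\sin t)=\frac\pi4\kappa(1-2t/\pi).$$
The case $t=0$ is immediate. ∎
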